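# Node-Level Differentially Private SGD on Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A training example often concerns several people, and a person often occurs in many examples. Such a dataset is a hypergraph, and node-level differential privacy asks that a trained model hide any one person together with all of their examples. Ganesh et al. (2025) train under a weaker notion that treats the hypergraph as public, and ask whether node-level privacy is possible with similar accuracy and efficiency. Recent work answers this when every example has two users and leaves hypergraphs open. In this work, we give a variant of DP-SGD that is node-level private on all hypergraphs, with no promise on degrees or on the number of users per example. Its noise is within a factor $1+O(\gamma)$ of the noise used under a degree promise, for any small $\gamma>0$. Its worst-case bias matches that of optimal contribution bounding to the same precision. On inputs that meet the degree bound it is exactly minibatch DP-SGD. On other inputs it also processes a sample of the examples of high-degree users. The proof combines a soft occurrence constraint, solved to high precision in near-linear time, with an amplification bound for centered sampling noise.

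## 1 Introduction

Emails, group chats and co-authored documents each belong to several users. A model trained on them can leak the contents of a user's examples, and it can also leak whom the user shares them with. Node-level differential privacy (DP) protects both.

Daigavane et al. (2021) met a related difficulty in graph neural networks, where one node enters many gradient terms. They first cap the number of terms in which any node occurs. They then analyze DP-SGD by averaging over the number of affected terms that land in a minibatch.

Ganesh et al. (2025) use the same two phases for hypergraphs. However, deleting one user can change which examples survive the cap throughout the dataset. They therefore prove only *fixed-graph* privacy, and ask: "is it possible to get node-DP algorithms with similar accuracy and efficiency to the algorithms we consider?" Aden-Ali et al. (2026) and Bobocea and Smith (2026) answer this for simple graphs. Both explicitly leave the hypergraph case open.

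In this work, we answer the question for arbitrary hypergraphs. We strengthen each of the two phases:

- **Soft occurrence constraints.** We replace the cap by a concave program that can be solved to inverse-polynomial precision in near-linear time. This yields a stable version of the gradient sum, with sensitivity $(1+O(\gamma))D$ for a degree bound $D$ (Theorem 1).
- **Amplification for centered terms.** Deleting a user may still change far more than $D$ of the selected examples. We use Theorem 1 to correct the *mean* of the minibatch gradient, and show that the remaining difference has only a second-order privacy cost (Theorem 2).

The same program also turns any example-level private learner into a node-level private one, at some cost in accuracy and with no extra work during training (Theorem 3).

## 2 Related Work

The closest work is that of Aden-Ali et al. (2026), who give two methods for simple graphs with $m$ edges. The first applies a greedy Lipschitz extension to each coordinate of a Kashin representation (Lyubarskii and Vershynin, 2010). It loses a constant factor in noise and uses full batches, at cost $O(dm(d+\log m))$ per step in dimension $d$. The second is a randomized projection. It supports minibatches and any downstream algorithm, but replaces $D$ by roughly $D+\mathrm{polylog}/\varepsilon^2$. Bobocea and Smith (2026) sharpen and implement the first method. We take the coordinate-wise Kashin approach from these papers, and the separate treatment of positive and negative entries from Bobocea and Smith.

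For hypergraphs, a low-sensitivity scalar sum can be obtained from a linear program (Kasiviswanathan et al., 2013; Chen and Zhou, 2013). Later mechanisms for counts and vector queries also rely on general-purpose optimization (Fang et al., 2022; Dong, Sun and Yi, 2023), and Qiu et al. (2026) speed such mechanisms up by sampling. A fast constant-factor approximation to these programs does not suffice, because its error can far exceed the sensitivity.

Our program is a penalized form of $\alpha$-fair packing (Marašević et al., 2016; Diakonikolas et al., 2020). Our solver is a multiplicative majorization update in the style of De Pierro (1993), analyzed with a logarithmic potential as in Arimoto (1972) and Zhang (2011). Privately bounding a local sensitivity goes back to Dwork and Lei (2009). One step in Theorem 3, on small $\ell_1$ changes to sampling probabilities, follows an idea in FriendlyCore (Tsfadia et al., 2022).

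## 3 Problem Formulation and Preliminaries

A dataset $G$ is a set of $m$ examples. Each example $e$ has a content and a nonempty set of users, and we write $u\in e$ when $u$ is one of them. Different examples may have the same users. Let $\|G\|=\sum_e|e|$.

We assume a public bound $N\ge3$ on $\|G\|$. It enters only through logarithms and does not affect the noise in Theorem 2. Running times count arithmetic operations on reals, including powers.

The *degree* of a user is the number of examples that contain it. The dataset is *$D$-bounded* if all degrees are at most $D$. A user is *heavy* if its degree exceeds $D$, and an example is heavy if it contains a heavy user. All other users and examples are *light*. We use four quantities:

- $G^h$ is the set of heavy examples.
- $R_D(G)$ is the least number of examples whose removal leaves $G$ $D$-bounded.
- $k_D(G)$ is the least number of users whose removal, with their examples, leaves $G$ $D$-bounded.
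- $\nu(G)$ is the fractional matching number: the maximum of $\sum_e b_e$ over $b\ge0$ with $\sum_{e\ni u}b_e\le1$ for all $u$.

Two distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(O)\le \mathrm e^\varepsilon Q(O)+\delta$ and $Q(O)\le \mathrm e^\varepsilon P(O)+\delta$ for all events $O$.

**Definition 1 (Node-Level Differential Privacy).** Let $G-v$ be $G$ without the examples that contain $v$. An algorithm is *$(\varepsilon,\delta)$ node-level private* if its outputs on $G$ and $G-v$ are $(\varepsilon,\delta)$-close for all $G$ and $v$.

Fixed-graph privacy requires closeness only when the contents of one user's examples change and the hypergraph stays the same.

Training takes $T$ steps. At each step, example $e$ has a clipped gradient $g_e\in\mathbb R^d$ with $\|g_e\|_2\le1$. It may depend arbitrarily on the content of $e$ and on earlier outputs. *DP-SGD with rate $q$ and noise $\sigma$* puts each example in a batch $B$ independently with probability $q$ and outputs
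$$\frac1q\sum_{e\in B}g_e+\mathcal N(0,\sigma^2I).$$

**Definition 2 (Noise under a Degree Promise).** Let $\sigma_0$ be the least value for which $\mathcal N(0,\sigma_0^2)$ and $\mathcal N(D\sqrt T,\sigma_0^2)$ are $(\varepsilon,\delta)$-close.

This is the noise that $T$ full-batch steps need when the input is promised to be $D$-bounded.

Throughout, $\gamma\in(0,1/20]$, and $\widetilde O$ hides factors polynomial in $1/\gamma$ and $\log(NTd/\delta)$.

## 4 Weighting Examples with Soft Occurrence Constraints

We give each example a weight, and charge each user a steeply rising penalty for the total weight in which it occurs. For real $D\ge1$, set
$$\eta=\frac{\gamma}{\ln N},\qquad \zeta=\frac{\eta}{4N},\qquad p=\frac1\gamma\ln\frac N\zeta,\qquad K=\mathrm e^\gamma D,$$
$$h(t)=\frac{t^{1-\eta}}{1-\eta}-\frac{t^{p+1}}{p+1},\qquad P(\ell)=\frac{K}{p+1}\Big(\frac{\ell}{K}\Big)^{p+1},\qquad \kappa=h(1).$$
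The function $h$ is strictly concave and has its maximum at $1$. Since $p\ge1/\eta\ge20$, we have $1\le\kappa\le1.06$.

Given capacities $a\in[0,1]^G$, define for $w\ge0$
$$\Psi(w)=\sum_e a_e\,h(w_e/a_e)-\sum_uP(\ell_u),\qquad \ell_u=\sum_{e\ni u}w_e .$$
Examples with $a_e=0$ get weight zero and are omitted. Let $x_u=P'(\ell_u)=(\ell_u/K)^p$. Since $h'(0^+)=\infty$, the unique maximizer $w^*$ is positive and satisfies
$$(a_e/w_e)^\eta=y_e(w),\qquad\text{where}\quad y_e(w):=(w_e/a_e)^p+\sum_{u\in e}x_u. \tag{1}$$
In particular $w^*\le a$. We write $V_D(G,a)=\Psi(w^*)/\kappa$.

> **Algorithm 1: SOFT-CAP$(G,a,D)$**
>
> 1. Set $\tilde w_e=a_e$ for every light example.
> 2. On the dataset $G^h$, start from $w=a$. Repeat the following simultaneous update $1+\lceil(2p/\eta)\ln(2N^2/\zeta)\rceil$ times:
> $$w_e\leftarrow\big(a_e^\eta\, w_e^p/y_e(w)\big)^{1/(p+\eta)}.$$
> 3. Set $\tilde w=w$ on $G^h$. Return $\tilde w$ and $\widetilde V_D(G,a)=\sum_{e\text{ light}}a_e+\Psi^h(w)/\kappa$, where $\Psi^h$ is the objective for $G^h$.

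**Lemma 1 (Occurrence Constraints and Sensitivity).** For all $G$, $a$ and $v$:

(a) Every user has $\ell_u(w^*)\le \mathrm e^{2\gamma}D$.

(b) $0\le\kappa\big(V_D(G,a)-V_D(G-v,a)\big)\le(1+5\gamma)D$.

(c) If $b\in[0,1]^G$ has $\sum_{e\ni u}b_e\le D$ for all $u$, then $\sum_ea_eb_e-\zeta\le V_D(G,a)\le\sum_ea_e$.

**Lemma 2 (SOFT-CAP Is Fast and Precise).** Step 2 takes time $O(\gamma^{-2}\log^3(N/\gamma)\,\|G^h\|)$. The output satisfies $0\le\tilde w\le a$ and
$$|\widetilde V_D-V_D|\le\zeta,\qquad \Psi(\tilde w)\ge\Psi(w^*)-2\zeta,\qquad \|\tilde w-w^*\|_1\le1 .$$

The weights are less stable than the value. We control them through the *congestion*
$$\Gamma(G)=\frac{V_{2D}(G,\mathbf 1)-V_D(G,\mathbf 1)}{D}.$$
Let $\widetilde\Gamma$ be the same expression with $\widetilde V$ in place of $V$.

**Lemma 3 (Stability of the Weights).** Let $a=\mathbf 1$ and $G'=G-v$. Let $w,w'$ be the maximizers for $G,G'$, and let $\tilde w,\tilde w'$ be the outputs of SOFT-CAP. Extend $w'$ and $\tilde w'$ by zeros. Then:

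(a) $0\le\Gamma(G)\le3k_D(G)+1$, and both $\Gamma$ and $\widetilde\Gamma$ change by at most $3$ between $G$ and $G'$.

(b) $\sum_e(w_e-w'_e)^2/\max(w_e,w'_e)\le3D/\eta$.

(c) $\|\tilde w-\tilde w'\|_1\le8(p/\eta)D\sqrt{1+\min(\Gamma(G),\Gamma(G'))}$.

We now pass from scalars to vectors. Call $\Phi\in\mathbb R^{M\times d}$ *good* if
$$(1-\gamma^2/2)\|z\|_2\le\|\Phi z\|_1\le\|z\|_2\quad\text{for all }z .$$
We use Theorem 1.1 of Cherapanamjeri and Nelson (2022), applied to the function $|\cdot|$ with accuracy $\gamma^2/10$. It says that a rescaled stack of $O(\gamma^{-4}\log^5(d/\gamma)\log(1/\beta))$ Hadamard transforms with independent Gaussian diagonals is good with probability at least $1-\beta$. Here $d$ is padded to a power of two. Both $\Phi$ and $\Phi^\top$ can be applied in time $O(M\log 2d)$.

> **Algorithm 2: The correction $\mathrm{Corr}_D(G)$**
>
> 1. To encode a gradient $g_e$, set $r_0=g_e$ and, for $0\le i<\lceil\ln(N/\gamma)\rceil$,
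> $$r_{i+1}=r_i-\|r_i\|_2\,\Phi^\top\mathrm{sign}(\Phi r_i).$$
> Let $\alpha_e=(1-\gamma)\sum_i\|r_i\|_2\,\mathrm{sign}(\Phi r_i)$ over the same range of $i$, clipped to $[-1,1]^M$.
> 2. For each coordinate $j\le M$, let $\alpha_j^+,\alpha_j^-\in[0,1]^G$ be the positive and negative parts of $(\alpha_{ej})_e$. Set
> $$c_j=\widetilde V_D(G,\alpha_j^+)-\widetilde V_D(G,\alpha_j^-)-\sum_e\alpha_{ej}.$$
> 3. Return $\Phi^\top c/(1-\gamma)$.

Light examples cancel in $c_j$. So $\mathrm{Corr}_D(G)$ depends only on $G^h$, and only heavy examples need to be encoded.

**Theorem 1 (Stable Gradient Sums on any Hypergraph).** Let $\Phi$ be good and let $F_D(G)=\sum_eg_e+\mathrm{Corr}_D(G)$. For all $G$ and $v$,
$$\|F_D(G)-F_D(G-v)\|_2\le(1+8\gamma)D,\qquad \|\mathrm{Corr}_D(G)\|_2\le(1+2\gamma)R_D(G).$$
With the Hadamard construction and $M=\widetilde O(d)$, the correction is computed from $G^h$ in time $\widetilde O(d\,\|G^h\|)$.

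Thus $F_D$ equals the true sum on $D$-bounded datasets. No function with that property has sensitivity below $D$, for integer $D\le N$. Appendix A proves the three lemmas, and Appendix B proves the theorem.

## 5 Learning from Hypergraphs via DP-SGD

Adding noise to $F_D$ already gives private full-batch training. To use minibatches, we round the weights once to a set $S$ and sample batches from $S$.

By Lemma 3, deleting a user changes up to $J=\widetilde O(D\sqrt{1+\Gamma})$ elements of $S$ in expectation. Averaging over the number of affected terms in a batch, as Daigavane et al. do, would call for noise proportional to $J$. We therefore add a correction that moves the mean of the batch gradient to the stable sum. The $J$ affected terms then have mean zero, and the following lemma applies.

**Lemma 4 (Amplification for Centered Terms).** Let $X=\sum_{i=1}^j(\beta_i-b)g_i$, where the $\beta_i$ are independent Bernoulli$(b)$ variables, $\|g_i\|_2\le1$, and $bj\le\lambda$ for some $\lambda>0$. Suppose $\Lambda\ge2$ and $s^2\ge32\Lambda^2(\lambda+\Lambda)$. Then $X+\mathcal N(0,s^2I)$ and $\mathcal N(0,s^2I)$ are $(3\Lambda\lambda/s^2,\;4\mathrm e^{-\Lambda})$-close.

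The cost scales as $\lambda/s^2$, whereas uncentered terms cost about $\lambda/s$. So $J$ will affect the smallest allowed batch but not the noise.

> **Algorithm 3: Node-Level DP-SGD on Hypergraphs**
>
> **Data:** dataset $G$, degree bound $D$, steps $T$, requested rate $q_0\in(0,1]$, and $\varepsilon,\delta,\gamma$.
>
> 1. Set $\sigma=(1+10\gamma)\sigma_0$, $\ \varepsilon_0=\gamma\varepsilon/3$, $\ \Lambda=20+4\ln\frac{NT}{\gamma\delta}$, and
> $$\bar q=\min\Big\{1,\max\Big\{q_0,\frac{3\Lambda}{\gamma^2D}\Big\}\Big\},\qquad \bar D=(1+\gamma)\bar qD.$$
> Draw $\Phi$ so that it is good with probability at least $1-\mathrm e^{-\Lambda}$.
> 2. Compute $\widehat\Gamma=\max\{0,\ \widetilde\Gamma(G)+\mathrm{Lap}(3/\varepsilon_0)+3\Lambda/\varepsilon_0+1\}$. Set
> $$J=8\frac p\eta D\sqrt{1+\widehat\Gamma}+3\Lambda,\qquad q=\min\Big\{\bar q,\ \max\Big\{q_0,\ \frac{128\Lambda^2J\sqrt T}{\varepsilon_0\sigma^2},\ \frac{8\Lambda^2}{\sigma}\Big\}\Big\}.$$
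> 3. Get $\tilde w$ from SOFT-CAP$(G,\mathbf 1,D)$. Put each example in $S$ independently with probability $\tilde w_e$.
> 4. For $t=1,\dots,T$, with independent coins:
>    - Put each heavy example in $H_t$ with probability $\bar q$.
>    - Put each light example in $B_t$ with probability $q$, and each example of $H_t\cap S$ in $B_t$ with probability $q/\bar q$.
>    - Output the following vector, and update the model with it:
> $$\hat g_t=\frac1q\sum_{e\in B_t}g_e+\frac1{\bar q}\Big(\sum_{e\in H_t\setminus S}g_e+\mathrm{Corr}_{\bar D}(H_t)\Big)+\mathcal N(0,\sigma^2I).$$

**Theorem 2 (Node-Level DP-SGD on any Hypergraph).** Let $0<\varepsilon\le10$ and $0<\delta\le\min(\varepsilon,1)/10$, and let $1\le D\le N$ be an integer. Algorithm 3 has the following properties.

1. **Privacy.** The sequence $(\hat g_1,\dots,\hat g_T)$ is $((1+\gamma)\varepsilon,(1+4\gamma)\delta)$ node-level private.
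2. **Bounded inputs.** If $G$ is $D$-bounded, step 4 is exactly DP-SGD on $G$ with rate $q$ and noise $(1+10\gamma)\sigma_0$.
3. **All inputs.** If $\Phi$ is good, then conditionally on everything before step $t$,
$$\Big\|\mathbb E\hat g_t-\sum_{e\in G}g_e\Big\|_2\le(1+2\gamma)R_D(G)+\gamma .$$
4. **Cost.** Preprocessing takes time $\widetilde O(\|G\|+d)$. Given $q$, a step uses in expectation at most $qm+\bar q|G^h|$ gradients and $\widetilde O(d(1+qm+\bar q\|G^h\|))$ further time. With probability at least $1-\delta$,
$$q_0\le q\le\max\Big\{q_0,\ \widetilde O\Big(\frac1D\min\Big\{1,\sqrt{\frac{\varepsilon(1+\varepsilon k_D(G))}{T}}\Big\}\Big)\Big\}.$$

Lemma 4 and Theorem 2 are proved in Appendix C.

**Remark 1.** Under Rényi accounting, minibatches do not let fixed-graph DP-SGD use less noise than full batches. Give one user $D$ equal unit gradients, set all other gradients to zero, and compare with the all-zero input. For integer $\alpha\ge2$, the $\alpha$-th moment of the likelihood ratio of one step is $\mathbb E\exp(\sum_{i<j\le\alpha}X_iX_j/\sigma^2)$, with independent $X_i\sim\mathrm{Bin}(D,q)/q$. By Jensen's inequality, this is at least its value at $q=1$.

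**Remark 2.** Any selection of a $D$-bounded subset discards at least $R_D(G)$ examples, so its gradient sum has worst-case bias at least $R_D(G)$. Part 3 matches this, although finding the best subset is NP-hard (Ganesh et al., 2025).

**Remark 3.** When $k_D(G)=O(1/\varepsilon)$, any requested rate above $\widetilde O(\sqrt{\varepsilon/T}/D)$ is left unchanged with high probability. For $D=1$ this is, up to logarithms, the condition $\varepsilon=O(q^2T)$ in the standard analysis of DP-SGD (Abadi et al., 2016).

**Remark 4.** Theorem 2 also improves on earlier results for $D$-bounded simple graphs. There, one had to choose between full batches and an additive $\mathrm{polylog}/\varepsilon^2$ in the degree bound.

## 6 Further Results

### 6.1 Results for Convex Losses

Suppose each example has a convex 1-Lipschitz loss on a Euclidean ball of diameter 1. Excess risk refers to the average loss over *all* $m$ examples.

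**Corollary 1.** Let $q_0m\ge1$. Run Algorithm 3 with projected steps of size $(2\sum_{i\le t}\|\hat g_i\|_2^2)^{-1/2}$. The average iterate has expected excess risk
$$O\Big(\frac1{\sqrt T}+\frac{R_D(G)+D\sqrt{d\ln(1/\delta)}/\varepsilon}{m}\Big).$$
Conversely, let $\varepsilon\le1$ and $\delta=o(1/m)$. On every hypergraph, every fixed-graph $(\varepsilon,\delta)$-private algorithm has, for some losses, expected excess risk
$$\Omega\Big(\frac1{\ln(2d/\varepsilon)}\min\Big\{1,\ \min_{D\ge1}\frac{R_D(G)+D\sqrt d/\varepsilon}{m}\Big\}\Big).$$

So with the best $D$ and enough steps, Algorithm 3 is within logarithmic factors of *every* fixed-graph algorithm, on each hypergraph. The proof is in Appendix D.

### 6.2 Results with other Training Algorithms

Some algorithms, such as DP-SGD with correlated noise, are not covered by Theorem 2. For these we can use the weights of SOFT-CAP to sample a training set once, without reading any contents.

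**Theorem 3 (Black-Box Reduction to Example-Level Privacy).** Let $0<\varepsilon\le1$, $0<\delta\le1/3$ and $\gamma=1/20$. Get $\tilde w$ from SOFT-CAP$(G,\mathbf 1,1)$, and put each example in $S$ independently with probability $\tau\tilde w_e$, where
$$\tau=\frac{\varepsilon^2}{1024\cdot60\,\ln N\,\ln(1/\delta)} .$$
Then $\mathbb E|S|\ge\tau\nu(G)/2$. If $\mathcal A$ is $(1,\delta)$-private under adding or removing one example, then $\mathcal A(S)$ is $(\varepsilon,5\delta)$ node-level private.

Every $D$-bounded subset has at most $D\nu(G)$ examples. So the ratio of noise to training-set size in Theorem 3 is within a factor $O(\varepsilon^{-1}\ln N\ln(1/\delta))$ of the same ratio for contribution bounding with noise $\sigma_0$, for every $D$. The set $S$ can be much smaller than a $D$-bounded subset, however, so its sampling error can be larger. The proof is in Appendix E.

## 7 Conclusions and Future Work

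We showed that DP-SGD can protect the hypergraph as well as the contents of its examples, with essentially no increase in noise or worst-case bias.

The results are asymptotic. We have not optimized the logarithmic factors or run experiments, and we treat $D$ as a public parameter. When most examples are heavy and $D$ is small, a step of Algorithm 3 costs as much as a full batch. Theorem 3 avoids that cost but loses accuracy. We do not know whether one algorithm can avoid both losses on such inputs.

# Appendix

## A Proofs for the Soft Occurrence Constraints

We use one estimate twice. If $\ell\le D$, then $P(\ell)\le\ell\,\mathrm e^{-\gamma p}=\ell\zeta/N$. If $w\le\mathbf 1$, then $\sum_u\ell_u\le N$. Hence
$$\sum_{u:\ \ell_u\le D}P(\ell_u)\le\zeta\qquad\text{whenever }w\le\mathbf 1. \tag{2}$$

**Proof of Lemma 1.** Write $w=w^*$ and $Q_u=\sum_{e\ni u}a_e^\eta w_e^{1-\eta}$.

(a) Multiply (1) by $w_e$ and sum over $e\ni u$. Together with Hölder's inequality, this gives
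$$\ell_ux_u\le Q_u\le N^\eta\ell_u^{1-\eta}=\mathrm e^\gamma\ell_u^{1-\eta}.$$
If $\ell_u\ge K$, then $\ell_u\ge1$, so $x_u\le \mathrm e^\gamma$ and $\ell_u\le K\mathrm e^{\gamma/p}$. In all cases $\ell_u\le \mathrm e^{2\gamma}D$. It follows that $Q_u\le \mathrm e^{3\gamma}D$.

(b) Extending the maximizer for $G-v$ by zeros gives the lower bound. Restricting $w$ to $G-v$ can only lower the penalties. It removes terms that total at most $Q_v/(1-\eta)\le \mathrm e^{3\gamma}D/(1-\gamma)\le(1+5\gamma)D$.

(c) The upper bound follows from $h\le\kappa$. For the lower bound, evaluate $\Psi$ at $w_e=a_eb_e$. Concavity gives $h(b_e)\ge\kappa b_e$, and (2) bounds the penalties. ∎

**Proof of Lemma 2.** We first analyze step 2. In this part, all quantities refer to the dataset $G^h$. Write the objective as $U-C$, where
$$U(w)=\sum_e\frac{a_e^\eta w_e^{1-\eta}}{1-\eta},\qquad C(w)=\frac1{p+1}\sum_iL_i(w)^{p+1}.$$
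Here $L_i(w)=\sum_eL_{ie}w_e$ are linear forms with nonnegative coefficients, one for each example and one for each user. We have $\nabla C=y$ and $\langle w,y(w)\rangle=(p+1)C(w)$.

Let $w^+$ be the update of $w$, so that
$$y_e(w)\,(w_e^+/w_e)^p=(a_e/w_e^+)^\eta .$$
Since $y_e(w)\ge(w_e/a_e)^p$, we have $w^+\le a$.

*Every updated point satisfies $C(w^+)\le C(w^*)$.* By Jensen's inequality,
$$L_i(w^+)^{p+1}\le L_i(w)^p\sum_eL_{ie}w_e(w_e^+/w_e)^{p+1}.$$
Summing over $i$ gives
$$(p+1)C(w^+)\le\sum_ew_ey_e(w)(w_e^+/w_e)^{p+1}=(1-\eta)U(w^+).$$
So $\Psi(w^+)\ge\big(\frac{p+1}{1-\eta}-1\big)C(w^+)$. By (1), the same relation holds at $w^*$ with equality. The claim now follows from $\Psi(w^+)\le\Psi(w^*)$.

*A potential contracts.* Let $\rho_e=w_e^*y_e(w^*)=a_e^\eta(w_e^*)^{1-\eta}\le1$, and define
$$\mathcal E(w)=\sum_e\rho_e\ln(w_e^*/w_e).$$
Suppose $C(w)\le C(w^*)$. Since $w^*$ is a fixed point of the update,
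$$(p+\eta)\,\mathcal E(w^+)=p\,\mathcal E(w)+\sum_e\rho_e\ln\frac{y_e(w)}{y_e(w^*)} .$$
By $\ln t\le t-1$, the last sum is at most $\langle w^*,y(w)\rangle-(p+1)C(w^*)$. By convexity of $C$,
$$\langle w^*,y(w)\rangle\le C(w^*)-C(w)+\langle w,y(w)\rangle=C(w^*)+pC(w)\le(p+1)C(w^*).$$
Therefore $\mathcal E(w^+)\le\frac p{p+\eta}\mathcal E(w)$. The potential also bounds the optimality gap:
$$\Psi(w^*)-\Psi(w)\le U(w^*)-U(w)=\sum_e\rho_e\frac{1-(w_e/w^*_e)^{1-\eta}}{1-\eta}\le\mathcal E(w).$$

The first update gives $w_e=a_e\,y_e(a)^{-1/(p+\eta)}$, and $y_e(a)\le1+N^{p+1}\le N^{p+2}$. At that point $\mathcal E\le2N\ln N\le2N^2$. The remaining updates bring $\mathcal E$, and hence the gap, down to at most $\zeta$. Each update takes time $O(\|G^h\|)$.

*Returning to $G$.* Removing the light examples from the loads lowers the penalties. So
$$\max\Psi\le\kappa\sum_{e\text{ light}}a_e+\max\Psi^h\le\kappa\widetilde V_D+\zeta .$$
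At $\tilde w$, heavy users have the same loads in $G$ as in $G^h$, and light users have loads at most $D$. By (2), $\Psi(\tilde w)\ge\kappa\widetilde V_D-\zeta$. These two inequalities give the first two bounds of the lemma.

Finally,
$$-h''(t)\ge\eta/t\qquad\text{for }0<t\le1. \tag{3}$$
So $\Psi$ is $\eta$-strongly concave on $\{0\le w\le a\}$, and $\|\tilde w-w^*\|_2^2\le4\zeta/\eta=1/N$. Cauchy–Schwarz gives the third bound. ∎

**Proof of Lemma 3.** (a) Doubling $D$ multiplies $P$ by $2^{-p}$ and leaves $h$ unchanged. Evaluating the objective for $2D$ at $w$ gives
$$\kappa D\,\Gamma(G)\ge(1-2^{-p})\sum_uP(\ell_u)\ge0.$$
Since $\ell_ux_u=(p+1)P(\ell_u)$, it follows that
$$\sum_u\ell_ux_u\le2pD\,\Gamma(G). \tag{4}$$
By Lemma 1(b), deleting a user lowers each of $V_{2D}$ and $V_D$ by an amount in $[0,2.5D]$. So $\Gamma$ changes by at most $2.5$, and $\widetilde\Gamma$ by at most $2.5+4\zeta\le3$. On a $D$-bounded dataset, Lemma 1(c) gives $\Gamma\le\zeta$. Deleting $k_D(G)$ users one at a time gives the upper bound.

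(b) For a convex function $f$, write $\mathsf B_f(s,t)=f(s)-f(t)-f'(t)(s-t)\ge0$. Let $\Psi$ be the objective for $G$, and let $\ell',x'$ be the values of $\ell,x$ at $w'$. Since $\nabla\Psi(w)=0$, Lemma 1(b) gives
$$\sum_e\mathsf B_{-h}(w'_e,w_e)+\sum_u\mathsf B_P(\ell'_u,\ell_u)=\Psi(w)-\Psi(w')\le1.25D. \tag{5}$$
By (3), $\mathsf B_{-h}(w'_e,w_e)\ge\eta(w_e-w'_e)^2/(2\max(w_e,w'_e))$. This proves (b).

(c) Let $\bar\ell_u=\max(\ell_u,\ell'_u)$ and $\bar x_u=\max(x_u,x'_u)=(\bar\ell_u/K)^p$. The convex conjugate $P^*$ has second derivative $Kx^{1/p-1}/p$, which decreases in $x$. Hence
$$\mathsf B_P(\ell'_u,\ell_u)=\mathsf B_{P^*}(x_u,x'_u)\ge\frac{\bar\ell_u(x_u-x'_u)^2}{2p\,\bar x_u}.$$
By (5), $\sum_u\bar\ell_u(x_u-x'_u)^2/\bar x_u\le2.5pD$.

Let $\Gamma_0=\min(\Gamma(G),\Gamma(G'))$. Applying (4) to both datasets and using (a), we get
$$\sum_u\bar\ell_u\bar x_u\le2pD(2\Gamma_0+3)\le6pD(1+\Gamma_0).$$
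By Cauchy–Schwarz, $\sum_u\bar\ell_u|x_u-x'_u|\le pD\sqrt{15(1+\Gamma_0)}$.

For $e\in G'$, equation (1) says that $h'(w_e)=\sum_{u\in e}x_u$ and $h'(w'_e)=\sum_{u\in e}x'_u$. So (3) gives
$$|w_e-w'_e|\le\frac{w_e+w'_e}\eta\sum_{u\in e}|x_u-x'_u| .$$
Sum over $e\in G'$. Then add the weight of the examples of $v$ and the two errors from Lemma 2:
$$\|\tilde w-\tilde w'\|_1\le\frac2\eta\,pD\sqrt{15(1+\Gamma_0)}+\mathrm e^{2\gamma}D+2 .$$
Since $2\sqrt{15}<7.75$ and $p/\eta\ge400$, this proves (c). ∎

## B Proof of Theorem 1

Since $\Phi$ is good, duality gives $\|\Phi^\top c\|_2\le\|c\|_\infty$ for all $c$. Therefore
$$\|r_{i+1}\|_2^2\le2\|r_i\|_2^2-2\|r_i\|_2\|\Phi r_i\|_1\le\gamma^2\|r_i\|_2^2 .$$
So $\|r_i\|_2\le\gamma^i$, and the clipping in Algorithm 2 is never active. Let $r(e)$ be the last residual of $g_e$. Then
$$g_e=\frac{\Phi^\top\alpha_e}{1-\gamma}+r(e),\qquad\|r(e)\|_2\le\frac\gamma N .$$
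Consequently,
$$F_D(G)=\sum_er(e)+\frac1{1-\gamma}\Phi^\top\Big(\widetilde V_D(G,\alpha_j^+)-\widetilde V_D(G,\alpha_j^-)\Big)_{j\le M}.$$

Deleting $v$ lowers each of $V_D(G,\alpha_j^\pm)$ by an amount in $[0,(1+5\gamma)D]$. Their difference thus changes by at most $(1+5\gamma)D$. By Lemma 2, $F_D$ changes by at most
$$\gamma+\frac{(1+5\gamma)D+4\zeta}{1-\gamma}\le(1+8\gamma)D .$$

If $R_D(G)=0$, no example is heavy and the correction is zero. Otherwise, apply Lemma 1(c) with $b$ the indicator of a largest $D$-bounded subset. With Lemma 2, this gives
$$\sum_e\alpha_{ej}^\pm-\widetilde V_D(G,\alpha_j^\pm)\in[-\zeta,\ R_D(G)+2\zeta].$$
So $\|\mathrm{Corr}_D(G)\|_2\le(R_D(G)+3\zeta)/(1-\gamma)\le(1+2\gamma)R_D(G)$.

Encoding takes time $\widetilde O(d)$ per heavy example. Each of the $2M$ calls to SOFT-CAP takes time $\widetilde O(\|G^h\|)$. ∎

## C Proofs of the Amplification Results

**Proof of Lemma 4.** *Truncation.* The summands of $X$ are independent and centered, and have norm at most 1. Their second moments sum to at most $\lambda$. Bernstein's inequality in Hilbert space (Pinelis, 1994) gives
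$$\Pr[\|X\|_2>r]\le2\exp\Big(-\frac{r^2}{2\lambda+2r/3}\Big).$$
For $r=2\sqrt{\lambda\Lambda}+2\Lambda$, this is at most $2\mathrm e^{-2\Lambda}$.

Let $\bar X=X\,\mathbf 1[\|X\|_2\le r]$ and $Y=\bar X-\mathbb E\bar X$. Since $\mathbb EX=0$, Cauchy–Schwarz gives $\|\mathbb E\bar X\|_2\le\sqrt{2\lambda}\,\mathrm e^{-\Lambda}$. After adding $\mathcal N(0,s^2I)$, the laws of $X$ and $Y$ are therefore within total variation distance
$$2\mathrm e^{-2\Lambda}+\|\mathbb E\bar X\|_2/s\le \mathrm e^{-\Lambda}.$$
Moreover, $\mathbb EY=0$, $\ \mathbb E\|Y\|_2^2\le\lambda$, and $\Lambda\|Y\|_2^2\le4\Lambda r^2\le s^2$.

*The likelihood ratio.* Let $\xi$ be a standard Gaussian vector. At the point $s\xi$, the density of $Y+\mathcal N(0,s^2I)$ relative to $\mathcal N(0,s^2I)$ is
$$\varphi(\xi)=\mathbb E_Y\exp\Big(\frac{\langle Y,\xi\rangle}s-\frac{\|Y\|_2^2}{2s^2}\Big).$$
For fixed $Y$, write $\langle Y,\xi\rangle/s=tZ$, where $t=\|Y\|_2/s$ and $Z$ is standard normal. Because $\mathbb EY=0$, we may subtract the linear term:
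$$\varphi-1=\mathbb E_Y\big[\mathrm e^{tZ-t^2/2}-1-tZ\big].$$
In Hermite polynomials, the bracket equals $\sum_{i\ge2}t^i\mathrm{He}_i(Z)/i!$. Gaussian hypercontractivity (Janson, 1997) states that $\|\sum_ic_i\mathrm{He}_i(Z)\|_{L^\Lambda}^2\le\sum_i(\Lambda-1)^ic_i^2\,i!$. Since $\Lambda t^2\le1$, the bracket has $L^\Lambda$ norm at most
$$\big(\mathrm e^{\Lambda t^2}-1-\Lambda t^2\big)^{1/2}\le\Lambda t^2.$$
By Minkowski's inequality, $\|\varphi-1\|_{L^\Lambda}\le\omega$, where $\omega=\Lambda\lambda/s^2\le1/64$. Hence
$$\mathbb E(|\varphi-1|-\mathrm e\omega)_+\le\frac{\omega^\Lambda}{(\mathrm e\omega)^{\Lambda-1}}\le \mathrm e^{-\Lambda}.$$

Let $P_1$ and $P_0$ be the laws of $X+\mathcal N(0,s^2I)$ and $\mathcal N(0,s^2I)$. For every event $O$, we have shown that
$$|P_1(O)-P_0(O)|\le \mathrm e\omega\,P_0(O)+2\mathrm e^{-\Lambda}.$$
Both $1+\mathrm e\omega$ and $(1-\mathrm e\omega)^{-1}$ are at most $\mathrm e^{3\omega}\le2$, so the lemma follows. ∎

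**Proof of Theorem 2.** We record a Chernoff bound for repeated use. If each of at most $D$ examples is sampled independently with probability $\bar q$, then
$$\Pr[\text{more than }\bar D\text{ are sampled}]\le \mathrm e^{-\Lambda}. \tag{6}$$
Indeed, the probability is zero if $\bar q=1$. Otherwise it is at most $\exp(-\gamma^2\bar qD/3)\le \mathrm e^{-\Lambda}$.

**Part 1.** *Step 1: an idealized run.* For the analysis, extend $H_t$ to a set $A_t$ by adding each light example independently with probability $\bar q$. Let $\beta_{t,e}$ be independent Bernoulli$(q/\bar q)$ variables. Every light example lies in $S$, so we may take
$$B_t=\{e\in A_t\cap S:\beta_{t,e}=1\}.$$

The idealized run uses $\mathrm{Corr}_{\bar D}(A_t)$ in place of $\mathrm{Corr}_{\bar D}(H_t)$. Suppose that no light user of $G$ has degree above $\bar D$ in $A_t$. A heavy user of $G$ has the same examples in $A_t$ as in $H_t$. So $A_t$ and $H_t$ have the same heavy examples for the threshold $\bar D$, and the two corrections agree. By (6), the real and idealized runs are within total variation distance $TN\mathrm e^{-\Lambda}$.

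Since $H_t\setminus S=A_t\setminus S$, the idealized output is
$$\hat g_t=\frac1{\bar q}F_{\bar D}(A_t)+\frac1q\sum_{e\in A_t\cap S}\Big(\beta_{t,e}-\frac q{\bar q}\Big)g_e+\mathcal N(0,\sigma^2I). \tag{7}$$

*Step 2: coupling.* Let $G'=G-v$. By Lemma 3(a) and the Laplace mechanism, the laws of $\widehat\Gamma$ on $G$ and $G'$ are $(\varepsilon_0,0)$-close. On either input, except with probability $2\mathrm e^{-\Lambda}$, the matrix $\Phi$ is good and $\widehat\Gamma\ge\min(\Gamma(G),\Gamma(G'))$. Fix such values of $\Phi$ and $\widehat\Gamma$ for both runs. This fixes $J$ and $q$.

Couple the selected sets $S$ and $S'$ using one shared uniform variable per example. Couple the samples by $A'_t=A_t\cap G'$.

For each $t$, the examples belong to $A_t\cap(S\triangle S')$ independently, with probabilities $\bar q|\tilde w_e-\tilde w'_e|$. By Lemma 3(c), these probabilities sum to at most $\bar qJ$. Also $\bar qJ\ge3\Lambda$: if $\bar q=1$ this follows from $J\ge3\Lambda$, and otherwise from $J\ge D$. A Chernoff bound shows that, except with probability $T\mathrm e^{-\Lambda}$,
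$$|A_t\cap(S\triangle S')|\le2\bar qJ\qquad\text{for all }t. \tag{8}$$
Fix $S$, $S'$ and $A=(A_t)_t$ satisfying (8). Only the $\beta_{t,e}$ and the Gaussian noise remain random.

*Step 3: three comparisons.* Let $\mathcal M(A,S)$ be the law of the $T$ outputs (7). We pass through the sequence
$$\mathcal M(A,S),\quad\mathcal M(A,S\cap S'),\quad\mathcal M(A',S\cap S'),\quad\mathcal M(A',S').$$

Consider the middle pair, and fix the earlier outputs. The centered sums in (7) have the same law in both processes and are independent of the Gaussian noise. By Theorem 1, the first terms differ by at most
$$(1+8\gamma)\bar D/\bar q\le(1+10\gamma)D.$$
So each step is a post-processing of a Gaussian mechanism whose sensitivity-to-noise ratio is at most $D/\sigma_0$. An adaptive composition of $T$ such steps is at least as private as one Gaussian mechanism with ratio $D\sqrt T/\sigma_0$ (Dong, Roth and Su, 2022, Corollary 3.3). By Definition 2, the middle pair is $(\varepsilon,\delta)$-close.

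Now consider either outer pair. If $q=\bar q$, all centered sums vanish and the two laws are equal. Otherwise, the definition of $q$ gives
$$q\sigma^2\ge128\Lambda^2J\sqrt T/\varepsilon_0,\qquad q\sigma\ge8\Lambda^2 .$$
Fix the earlier outputs and multiply (7) by $q$. By (8), the two processes differ by an independent centered sum over at most $2\bar qJ$ examples.

Apply Lemma 4 with $b=q/\bar q$, $\lambda=2qJ$ and $s=q\sigma$. Its hypothesis holds because $s^2\ge64\Lambda^2\lambda$ and $s^2\ge64\Lambda^3$. So each step is $(\varepsilon_1,4\mathrm e^{-\Lambda})$-close, where
$$\varepsilon_1=\frac{6\Lambda J}{q\sigma^2}\le\frac{\varepsilon_0}{20\Lambda\sqrt T}.$$
Advanced composition (Dwork, Rothblum and Vadhan, 2010) gives, over $T$ steps, the parameters
$$\varepsilon_1\sqrt{2T\Lambda}+T\varepsilon_1(\mathrm e^{\varepsilon_1}-1)\le\varepsilon_0\qquad\text{and}\qquad(4T+1)\mathrm e^{-\Lambda}.$$

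*Step 4: combining.* Chain the three comparisons. Then average over the coupling and over $\Phi$ and $\widehat\Gamma$, and return to the real runs. The multiplicative parameter is $\varepsilon+3\varepsilon_0=(1+\gamma)\varepsilon$. The additive parameter is at most
$$\mathrm e^{\varepsilon_0}\delta+\big(1+\mathrm e^{(1+\gamma)\varepsilon}\big)(4T+1+TN)\,\mathrm e^{-\Lambda}+(T+2)\,\mathrm e^{-\Lambda}.$$
We have $\mathrm e^{\varepsilon_0}\le1+3.7\gamma$, $\ (1+\gamma)\varepsilon\le10.5$, and $\mathrm e^{-\Lambda}\le \mathrm e^{-20}\gamma\delta/(NT)$. So the total is at most $(1+4\gamma)\delta$.

**Part 2.** Every example is light, so $H_t$ is empty.

**Part 3.** Whatever the set $S$, each example has expected coefficient 1 in the two sums in $\hat g_t$ taken together. So the bias equals $\mathbb E\,\mathrm{Corr}_{\bar D}(H_t)/\bar q$.

Let $S^*$ be a largest $D$-bounded subset of $G$. By (6), $H_t\cap S^*$ is $\bar D$-bounded except with probability $N\mathrm e^{-\Lambda}$. When it is, $R_{\bar D}(H_t)\le|H_t\setminus S^*|$. Hence
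$$\mathbb E R_{\bar D}(H_t)\le\bar qR_D(G)+N^2\mathrm e^{-\Lambda}.$$
Now apply Theorem 1, using $\bar q\ge1/N$ and $N^3\mathrm e^{-\Lambda}\le\gamma/2$.

**Part 4.** A step reads only $B_t\cup H_t$, and these sets can be sampled by geometric skips. Lemma 2 and Theorem 1 give the time bounds.

It remains to bound $q$. Two $(\varepsilon,\delta)$-close laws have total variation distance at most $(\mathrm e^\varepsilon-1+2\delta)/(\mathrm e^\varepsilon+1)$. In our range of parameters, this is $O(\varepsilon)$ and is bounded away from 1. Therefore $\sigma_0=\Omega(D\sqrt T/\varepsilon)$.

By Lemma 3(a), with probability at least $1-\delta$ we have $\widehat\Gamma=\widetilde O(k_D(G)+1/\varepsilon)$. In that case $J=\widetilde O(D\sqrt{k_D(G)+1/\varepsilon})$. Substitute these bounds, together with $\bar q\le\max\{q_0,\widetilde O(1/D)\}$, into the definition of $q$. ∎

## D Proof of Corollary 1

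*Upper bound.* A bad $\Phi$ contributes at most $\mathrm e^{-\Lambda}\le1/m$, so assume that $\Phi$ is good. With the stated step sizes, the iterates satisfy (Orabona, 2019, Chapter 4)
$$\sum_t\langle\hat g_t,\theta_t-\theta^*\rangle\le\Big(2\sum_t\|\hat g_t\|_2^2\Big)^{1/2}$$
for every $\theta^*$ in the domain.

By Theorem 1, the noiseless part of $\hat g_t$ has norm at most $|B_t|/q+3|H_t|/\bar q$. Since $qm\ge1$, we get $\mathbb E\|\hat g_t\|_2^2=O(m^2+d\sigma^2)$. By convexity and Theorem 2(3), the average iterate has expected total excess loss
$$O\big(R_D(G)+1+(m+\sqrt d\,\sigma)/\sqrt T\big).$$
Divide by $m$ and use $\sigma=O(D\sqrt{T\ln(1/\delta)}/\varepsilon)$.

*Lower bound.* We use the following result of Bassily et al. (2014). For $j$ records with linear losses on the ball, $\varepsilon\le1$ and $\delta=o(1/j)$, every $(\varepsilon,\delta)$-private algorithm has worst-case expected total excess loss $\Omega(\min\{j,\sqrt d/\varepsilon\})$.

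Let $k=\lceil\sqrt d/\varepsilon\rceil$. Choose users $v_1,\dots,v_k$ greedily, each covering as many uncovered examples as possible. Let $n_1\ge\dots\ge n_k$ be the numbers of newly covered examples, and let $W=\sum_jn_j$.

If $n_k=0$, then $W=m$. Otherwise the uncovered examples are $n_k$-bounded, so $D=n_k$ satisfies $R_D(G)+Dk\le2W$. It thus suffices to force total excess loss $\Omega(W/(1+\ln k))$.

Some $j\le k$ has $jn_j\ge W/(1+\ln k)$. Given $j$ records, copy the $i$-th onto $n_j$ of the examples newly covered by $v_i$. Give all other examples zero loss. Changing one record changes only examples of one user, so a fixed-graph private algorithm yields a private algorithm for the $j$ records. Its total excess loss on $G$ is therefore $\Omega(jn_j)$ for some records. ∎

## E Proof of Theorem 3

*Size.* Assume that $G$ is nonempty, so $\nu(G)\ge1$. Let $W=\sum_e\tilde w_e$. Lemma 1(c), Lemma 2 and Hölder's inequality give
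$$\nu(G)-3\zeta\le\Psi(\tilde w)\le\frac{\mathrm e^\gamma W^{1-\eta}}{1-\eta}.$$
So $W^{1-\eta}\ge0.89\,\nu(G)$, and hence $W\ge\nu(G)/2$.

*Privacy.* Fix an event $O$. For $b\in[0,1]^G$, let $f(b)$ be the probability that $\mathcal A$ outputs an element of $O$ when examples are sampled independently with probabilities $b$.

In any one coordinate, $f=(1-b_e)f_0+b_ef_1$, where $f_0$ and $f_1$ are its values at $b_e=0$ and $b_e=1$. The privacy of $\mathcal A$ gives
$$|f_1-f_0|\le(\mathrm e-1)\min(f_0,f_1)+\delta\le2(f+\delta).$$
So $\ln(f+\delta)$ is 2-Lipschitz in each coordinate, and
$$f(b)+\delta\le \mathrm e^{2\|b-b'\|_1}\big(f(b')+\delta\big). \tag{9}$$

Use the notation of Lemma 3 with $D=1$. Set
$$Q=3/\eta=60\ln N,\qquad L=\ln(1/\delta),\qquad t=\frac\varepsilon{16L},$$
so that $\tau=\varepsilon^2/(1024QL)$. Call an example *near* if $|w_e-w'_e|\le t\max(w_e,w'_e)$. Let $w''$ equal $w$ on near examples and $w'$ on the rest. We compare the sampling vectors
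$$\tau\tilde w,\quad\tau w'',\quad\tau w',\quad\tau\tilde w'.$$

By Lemma 3(b), $\|w-w''\|_1\le Q/t$. By Lemma 2, the first and last comparisons then have total $\ell_1$ length at most $\tau(2+Q/t)\le\varepsilon/4$.

For the middle comparison, we show that the samples themselves are close. Only near examples have different probabilities. Let $b_e,b'_e\le1/2$ be these two probabilities, taken in either order, and let
$$\chi_e=\frac{(b_e-b'_e)^2}{\max(b_e,b'_e)}.$$
By Lemma 3(b), $\sum_e\chi_e\le\tau Q$.

Under $b$, the log-likelihood ratio is a sum of independent terms $Z_e$. If $e$ is sampled, then $|Z_e|\le2|b_e-b'_e|/\max(b_e,b'_e)$. If it is not, then $|Z_e|\le2|b_e-b'_e|$. Hence
$$|Z_e|\le2t,\qquad\mathbb EZ_e^2\le8\chi_e,\qquad\mathbb EZ_e\le\frac{(b_e-b'_e)^2}{b'_e(1-b'_e)}\le4\chi_e,$$
where the last bound compares KL divergence with $\chi^2$ divergence. By Bernstein's inequality, with probability at least $1-\delta$,
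$$\sum_eZ_e\le4\tau Q+\sqrt{16\tau QL}+\tfrac83tL\le\varepsilon/2 .$$
So the two samples are $(\varepsilon/2,\delta)$-close, and so are the outputs of $\mathcal A$ on them.

Combining this with two applications of (9) gives
$$f(\tau\tilde w)+\delta\le \mathrm e^\varepsilon\big(f(\tau\tilde w')+2\delta\big),$$
and the same holds with the two datasets exchanged. Since $2\mathrm e^\varepsilon-1\le5$, the theorem follows. ∎
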